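# OPTIMAL POLICIES AND APERIODIC TURNPIKES FOR THE DISCOUNTED TWO-SECTOR ROBINSON-SOLOW-SRINIVASAN MODEL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine all optimal programs, for every discount factor $\rho$, in the Robinson-Solow-Srinivasan model with one type of machine, linear utility and a marginal rate of transformation $\xi>1$. Between an explicit threshold $\rho_c$ and $1/\xi$ the optimal policy changes with every change of $\rho$, and it can be read off from a tent map which governs shadow prices. This interval is nonempty for an open set of technologies and can contain discount factors arbitrarily close to one. For all but countably many $\rho$ in it, the optimal programs from almost all initial stocks join one aperiodic program in finite time, up to a time shift. This turnpike has a singular continuous limit distribution for almost every $\rho$ in the interval, and no limit distribution for a residual set of $\rho$. We also show in which sense it is stable under perturbations of the objective.

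**AMS (MOS) Subject Classification.** 49J99, 91B62, 37E05.

## 1. INTRODUCTION

A growth model has the turnpike property if its optimal programs forget their initial state and follow, most of the time, one path determined by the technology and the objective [18]. In the undiscounted model of Robinson, Solow and Srinivasan [5], the natural candidate for this path is the golden-rule stock. Zaslavski [19] proved that, whenever good programs converge to this stock, the turnpike property survives small perturbations of the utility and sufficiently slow discounting.

Two questions remain. What replaces the golden rule when discounting is not slow? Is the replacement stable? We study them for the two-sector version of the model, which has one type of machine, with linear utility. Even in this version the optimal policy has been known only in part. Several machine types are not treated here, and nonlinear utilities enter only as perturbations.

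We first describe the model. One unit of labor is available in each period. A machine is built by $a>0$ units of labor and depreciates at a rate $d\in(0,1)$. One machine and one unit of labor produce one unit of the consumption good. Put
$$\beta=1-d,\qquad \xi=1/a-\beta,\qquad \widehat x=1/(1+ad).$$
The number $\widehat x$ is the golden-rule stock, and $\xi$ equals $-\xi_\sigma$ in the notation of [19]. For $\xi<1$ discounting does not affect the optimal policy [7]. **We assume throughout that $\xi>1$.**

A finite or infinite sequence $\{x(t),y(t)\}$ is a *program* if
$$x(t+1)\ge\beta x(t),\quad 0\le y(t)\le x(t),\quad a(x(t+1)-\beta x(t))+y(t)\le1. \tag{1.1}$$
Let $\rho\in(0,1)$. An infinite program is *optimal* if it maximizes $\sum_{t\ge0}\rho^ty(t)$ among the programs with the same initial stock. The maximum is denoted by $V(x(0))$.

For $x\ge0$ and $z\ge\beta$ set
$$H(x)=\max\{1/a-\xi x,\ \beta x\},\qquad h_z(x)=\max\{H(x),z\}.$$
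The function $H$ has its minimum $\beta$ at $x=1$, and its fixed point is $\widehat x\in(\beta,1)$. Khan and Mitra call $H=h_\beta$ the *check map* and $h_{\widehat x}$ the *pan map*. We call $z$ the *floor* of $h_z$. Superscripts on maps denote iterates. The following result is due to Khan and Mitra; see [6, 8, 9].

**Theorem 1.1.** *The optimal policy is the pan map if $\rho>1/\xi$, and the check map if $\rho$ is sufficiently small.*

They also found that the passage between these maps can involve a second bifurcation value and a reswitching of optimal actions [9]. Further ranges in which the check map is optimal are obtained in [10–12] under restrictions on the technology, and exact conditions for cycles of period three are given in [2]. In a related Leontief model, Nishimura and Yano [15] proved that a tent map is optimal for suitable parameters. To our knowledge, the optimal policy for intermediate discount factors has not been determined in general.

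Our solution rests on the observation that, in the intermediate range, the shadow price of a machine evolves autonomously under a tent map with slopes $-1/(\rho\xi)$ and $1/(\rho\beta)$. One orbit of this map determines the floor.

Semiconjugacies to piecewise linear maps go back to Milnor and Thurston [13]. Weighted versions of their theory are due to Baladi and Ruelle [1] and to Rugh and Tan Lei [16]. Our series (2.1) plays the role of a weighted kneading determinant, and Lemma 3.4 is a convex-analytic form of the kneading identity. The monotonicity in Theorem 2.1 is akin to that of [14]. The new point is that the semiconjugacy comes from the derivative of the value function, so that it identifies the optimal policy.

The proofs do not rely on the results just mentioned. The only external result we need, for Theorem 2.4(i), is the following theorem of Schnellmann [17, Theorem 1.3].

**Theorem 1.2.** *Let $f_s$, $s\in[0,1]$, be continuous self-maps of $[0,1]$ with slope $u(s)>1$ to the left of a point $c(s)$ and slope $-v(s)<-1$ to the right of it, where $f_s(c(s))=1$, $f_s(1)=0$ and $1/u(s)+1/v(s)\ge1$. Assume that $u,v$ are $C^1$ functions with positive derivatives. Then for almost every $s$ the orbit of $c(s)$ is equidistributed with respect to the absolutely continuous invariant probability measure of $f_s$.*

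Section 2 states the main results. Section 3 prepares the proof of Theorem 2.1, which is given in Section 4. Theorems 2.2–2.4 are proved in Sections 5–7. Perturbations of the objective are the subject of Section 8.

## 2. MAIN RESULTS

Since $H$ is $\xi$-Lipschitz, the power series
$$D(\rho)=\sum_{t=0}^\infty\rho^t\,(H^t)'(\beta+) \tag{2.1}$$
converges for $|\rho|<1/\xi$. Here $f'(x\pm)$ denote one-sided derivatives. Let $\rho_c$ be the smallest zero of $D$ in $(0,1/\xi)$, and let $\rho_c=1/\xi$ if there is none. Put
$$\Theta=(\rho_c,1/\xi).$$

For $\rho\in\Theta$ define the *price map* and its orbit by
$$G(p)=\max\Big\{\frac{1-p}{\rho\xi},\ \frac{p-1}{\rho\beta}\Big\},\qquad p_t=G^t(0).$$
We call $\rho$ *resonant* if $p_{m-1}=1$ for some $m$. The least such $m$ is its *period*.

Let $\Lambda_0=1$ and $\Lambda_{t+1}=\lambda_t\Lambda_t$, where $\lambda_t=-\xi$ if $p_t<1$ and $\lambda_t=\beta$ if $p_t>1$. If $p_t=1$, let $\lambda_t$ be the one of these two numbers which has the sign of $\Lambda_t$.

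**Theorem 2.1.** *For each $\rho\in(0,1)$ there is a compact interval $Z(\rho)\subset[\beta,\widehat x]$ such that a program is optimal if and only if, for all $t\ge0$,*
$$x(t+1)\in\{h_z(x(t)):z\in Z(\rho)\},\qquad y(t)=1-a(x(t+1)-\beta x(t)). \tag{2.2}$$
*This interval is given as follows.*

*(i) If $\rho<\rho_c$, then $Z(\rho)=\{\beta\}$.*

*(ii) For $\rho\in\Theta$ the series*
$$\zeta(\rho)=\beta+d\sum_{t=0}^\infty\frac1{\Lambda_t} \tag{2.3}$$
*converges absolutely, and $\zeta$ is strictly increasing on $\Theta$. If $\rho$ is nonresonant, then $Z(\rho)=\{\zeta(\rho)\}$. The resonant values are countable and dense in $\Theta$, and for a resonant value of period $m$,*
$$Z(\rho)=\Big[\max\Big\{\beta,\ \zeta(\rho)-\frac{\zeta(\rho)-\beta}{a\xi\beta|\Lambda_{m-1}|}\Big\},\ \zeta(\rho)\Big]. \tag{2.4}$$

*(iii) If $\rho_c<1/\xi$, then $Z(\rho_c)=[\beta,\zeta(\rho_c+)]$.*

*(iv) $Z(1/\xi)=[\max\{\beta,\widehat x(1-d/(\xi\beta))\},\widehat x]$, and $Z(\rho)=\{\widehat x\}$ for $\rho>1/\xi$.*

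Thus either $1/\xi$ is the only discount factor at which the policy changes, or it changes at every point of $[\rho_c,1/\xi]$. Both cases occur.

**Theorem 2.2.** *(i) If $\xi\beta\le1$, then $\Theta$ is empty.*

*(ii) If $\beta(\xi-1/\xi)\ge1$, then $\rho_c\le\sqrt{a/\xi}<1/\xi$.*

*(iii) There are pairs $(a,d)$ with $\xi$ arbitrarily close to $1$ for which $\Theta$ is nonempty.*

The condition in (ii) and the number $\sqrt{a/\xi}$ go back to Khan and Mitra's study of the "borderline" and "outside" cases [10–12]. As an example, let $a=2/7$ and $d=1/2$. Then $\xi=3$, the orbit of $\beta$ is the cycle $1/2,\,2,\,1$, and
$$D(\rho)=\frac{1-3\rho-3\rho^2/2}{1-9\rho^3/2},\qquad \rho_c=\frac{\sqrt{15}}3-1\approx0.291,\qquad\sqrt{a/\xi}\approx0.309 .$$

For $\rho\in\Theta$ and $z=\zeta(\rho)$ put
$$x^*(t)=H^t(z),\qquad y^*(t)=\min\{x^*(t),1\},$$
$$K=\{x\in[z,H(z)]:H^t(x)\ge z\text{ for all }t\ge0\}.$$
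The next theorem shows that the program $\{x^*(t),y^*(t)\}$ takes the place of the golden rule.

**Theorem 2.3.** *Let $\rho\in\Theta$ be nonresonant.*

*(i) The set $K$ is compact and has Lebesgue measure zero. Every optimal program satisfies $x(t)\in K$ for all large $t$.*

*(ii) There is an open set $O\subset[0,\infty)$ of full measure such that every optimal program with $x(0)\in O$ satisfies $x(\tau+t)=x^*(t)$ for some $\tau$ and all $t\ge0$.*

*(iii) Except for countably many $\rho$, the sequence $x^*(t)$ is not asymptotic to any periodic sequence.*

Let $\nu_T=T^{-1}\sum_{t<T}\delta_{x^*(t)}$. By Theorem 2.3(ii), the following theorem describes the optimal program from almost every initial stock.

**Theorem 2.4.** *(i) For almost every $\rho\in\Theta$, the measures $\nu_T$ converge weakly to a nonatomic measure carried by $K$.*

*(ii) For a residual set of $\rho\in\Theta$, the measures $\nu_T$ do not converge.*

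*(iii) Suppose that $\rho_c<\sqrt{a/\xi}$. For a dense set of nonresonant $\rho\in(\rho_c,\sqrt{a/\xi})$ we have $x^*(t)=\widehat x$ for all large $t$. For a residual set of $\rho$ in the same interval,*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}y^*(t)<\limsup_{T\to\infty}\frac1T\sum_{t<T}y^*(t)=\widehat x .$$

## 3. AUXILIARY RESULTS FOR THEOREM 2.1

The $h_z$-orbit of $x$ is bounded by $\max\{x,z,1/a\}$. For $x\ge0$ and $z\ge\beta$ define
$$C_z(x)=\sum_{t=0}^\infty\rho^th_z^t(x),\qquad J_z(x)=\inf\Big\{\sum_{t=0}^\infty\rho^tx_t:\ x_0=x,\ x_{t+1}\ge h_z(x_t)\Big\}.$$
The function $C_z(x)$ is jointly continuous in $(\rho,z,x)$, and
$$C_z(x)=x+\rho C_z(h_z(x)). \tag{3.1}$$

**Lemma 3.1.** *The function $J_z$ is convex. Its minimizers on $[z,\infty)$ form a nonempty compact interval $Z_z$, and $J_z=C_{z'}$ for each $z'\in Z_z$.*

*Proof.* Convexity follows from that of $h_z$. Since $x\le J_z(x)<\infty$, the set $Z_z$ is as stated. For $s\ge z$, the minimizers of $J_z$ on $[s,\infty)$ are exactly the points $\max\{s,z'\}$ with $z'\in Z_z$. Hence
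$$J_z(x)=x+\rho\min_{x'\ge h_z(x)}J_z(x')=x+\rho J_z(h_{z'}(x)).$$
Iterating this identity gives $J_z=C_{z'}$. □

From now on we put, for every $\rho\in(0,1)$,
$$J=J_\beta,\qquad Z(\rho)=Z_\beta,\qquad\zeta(\rho)=\max Z(\rho).$$
Formula (2.3) will be proved for this $\zeta$. For $s\ge\beta$ let $\Phi(s)=\min_{x\ge s}J(x)=J(\max\{s,\zeta(\rho)\})$. Then $\Phi$ is nondecreasing and
$$J(x)=x+\rho\Phi(H(x)). \tag{3.2}$$

If $z\in Z(\rho)$, then $z/(1-\rho)\le C_z(z)=J(z)\le J(\widehat x)\le\widehat x/(1-\rho)$. Thus $Z(\rho)\subset[\beta,\widehat x]$ and $J=\min_{\beta\le z\le\widehat x}C_z$. It follows that $J$ is jointly continuous in $(\rho,x)$ and that $\rho\mapsto Z(\rho)$ has a closed graph.

**Lemma 3.2.** *We have*
$$V(x)=\frac1{1-\rho}+\frac a\rho\big(x-(1-\rho\beta)J(x)\big). \tag{3.3}$$
*Every program satisfies $y(t)+\rho V(x(t+1))\le V(x(t))$, with equality exactly when (2.2) holds. A program is optimal if and only if (2.2) holds for all $t$.*

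*Proof.* Define $V$ temporarily by (3.3). We claim that $g(x)=x-(1-\rho\beta)J(x)$ is strictly increasing. By (3.2), $J(x)-x$ is nonincreasing on $[0,1]$, so the claim holds there. For $x\ge1$ we have $g(x)=\rho g_1(\beta x)$, where $g_1(s)=s-(1-\rho\beta)\Phi(s)$. The function $g_1$ has slope one on $[\beta,\zeta(\rho)]$ and equals $g$ afterwards. Hence strict monotonicity on $[0,c]$, with $c\ge1$, implies strict monotonicity on $[0,c/\beta]$. The claim follows.

Let $(x,y,x')$ be one step of a program, and put $x''=\beta x+(1-y)/a$. By (1.1), $x''\ge x'$. Since $y\le\min\{x,1\}$, also $x''\ge H(x)$. Therefore
$$\begin{aligned}y+\rho V(x')\le y+\rho V(x'')&=\frac1{1-\rho}+a\beta x-a(1-\rho\beta)J(x'')\\&\le\frac1{1-\rho}+a\beta x-a(1-\rho\beta)\Phi(H(x))=V(x).\end{aligned}$$
Equality holds exactly when $x'=x''=h_z(x)$ for some $z\in Z(\rho)$. Such a step is feasible because $H(x)\le h_z(x)\le\beta x+1/a$. Programs are bounded, so summation with weights $\rho^t$ identifies $V$ as the value function and completes the proof. □

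We call a floor $z\in[\beta,\widehat x)$ *binding* at $\rho$ if $C_z$ is convex on $[z,\infty)$ and $C_z'(z+)>0$.

**Lemma 3.3.** *(i) If $C_z$ is strictly increasing on $[z,\infty)$, then $\zeta(\rho)\le z$.*

*(ii) If $\zeta(\rho)<z<\widehat x$, then $z$ is binding at $\rho$.*

*Proof.* (i) By (3.1), $C_z(x_0)\le\sum\rho^tx_t$ for every bounded sequence with $x_{t+1}\ge h_z(x_t)$. Suppose that $\zeta=\zeta(\rho)>z$, and apply this inequality to the $h_\zeta$-orbit of $\zeta$. We obtain $J(\zeta)\ge C_z(\zeta)>C_z(z)\ge J(z)$, a contradiction.

(ii) For $s\ge\beta$ let $\phi(s)=\min_{x\ge s}J_s(x)$. This is the minimum of $\sum\rho^tx_t$ subject to $x_{t+1}\ge H(x_t)$ and $x_t\ge s$ for all $t\ge0$, so $\phi$ is convex. Since $\phi(z)\ge\Phi(z)>\phi(\beta)$, there is $c>0$ such that
$$\phi(s)-\phi(z)\ge c(s-z)\quad\text{for } s\ge z. \tag{3.4}$$
If $z'\in Z_z$, then $\phi(z')\le C_{z'}(z')=\phi(z)$, whence $z'=z$. Thus $C_z=J_z$ is convex and increasing on $[z,\infty)$.

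Fix $s>z$ and put $\Delta=C_z(s)-C_z(z)$. Then $C_z(h_s(x))\le C_z(h_z(x))+\Delta$ for all $x$. Along $x_t=h_s^t(s)$ this gives $x_t+\rho C_z(x_{t+1})\le C_z(x_t)+\rho\Delta$. Summing, we get
$$\phi(s)\le C_z(s)+\frac{\rho\Delta}{1-\rho}=\phi(z)+\frac\Delta{1-\rho}.$$
By (3.4), $C_z'(z+)\ge(1-\rho)c>0$. □

**Lemma 3.4.** *A floor which is binding at $\rho'$ is binding at every $\rho\in(0,\rho')$.*

*Proof.* Let $z$ be the floor, and let $\mathcal C$ be the cone of convex nondecreasing functions on $[z,\infty)$ which vanish at $z$. Put $e(x)=x-z$. For $f\in\mathcal C$ the function $f\circ h_z$ is convex, with right derivative $-\ell(f)$ at $z$, where $\ell(f)=\xi f'(H(z)-)\ge0$. Hence
$$Sf=f\circ h_z-f(H(z))+\ell(f)e$$
belongs to $\mathcal C$, and $(Sf)'(z+)=0$.

The operator $S$ is positively homogeneous and commutes with pointwise convergent series in $\mathcal C$. For the term $\ell$ this follows by monotone convergence, since a left derivative is an increasing limit of nonnegative difference quotients.

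Let $g=(C_z-C_z(z))/C_z'(z+)$, computed at $\rho'$. Then $g\in\mathcal C$. By (3.1), $g-\rho'Sg$ is affine. Its value and slope at $z$ show that $g=e+\rho'Sg$. Consequently $\sum_{n\le N}(\rho')^nS^ne\le g$ for every $N$.

It follows that $f=\sum_{n\ge0}\rho^nS^ne$ belongs to $\mathcal C$ and satisfies $f=e+\rho Sf$. Thus $f'(z+)=1$ and
$$f(x)=(1+\rho\ell(f))x+\rho f(h_z(x))+\text{const}.$$
Iteration gives $f=(1+\rho\ell(f))C_z+\text{const}$, with $C_z$ now computed at $\rho$. So $z$ is binding at $\rho$. □

Lemmas 3.3 and 3.4 show that $\zeta$ is nondecreasing. Together with the closed graph of $Z$, this yields the following result.

**Corollary 3.5.** *The function $\zeta$ is nondecreasing and right continuous, and $\zeta(\rho-)\in Z(\rho)$. It is continuous wherever $Z(\rho)$ is a single point.*

## 4. PROOF OF THEOREM 2.1

By Lemma 3.2 it remains to compute $Z(\rho)$.

**Step 1. The case $\rho\xi\ge1$.** Let $x_{t+1}\ge H(x_t)$ and $u_t=x_t-\widehat x$. If $u_t<0$, then $u_{t+1}\ge\xi|u_t|$. Grouping each negative term of $\sum\rho^tu_t$ with its successor, we see that the sum is nonnegative. It is positive if $u_0<0$ and $\rho\xi>1$. Hence $\zeta(\rho)=\widehat x$, and $Z(\rho)=\{\widehat x\}$ when $\rho\xi>1$.

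Let $\rho\xi=1$ and $x\in[\beta,\widehat x]$. Since $H(x)\ge\widehat x$, (3.2) gives
$$J(x)=x+\rho H(x)+\rho^2\Phi(H^2(x))=\rho/a+\rho^2\Phi(H^2(x)).$$
So $x\in Z(\rho)$ if and only if $H^2(x)\le\widehat x$. This is equivalent to $\beta H(x)\le\widehat x$, that is, to $x\ge\widehat x(1-d/(\xi\beta))$. This proves (iv).

**Step 2. The threshold.** Let $\rho_*=\inf\{\rho:\zeta(\rho)>\beta\}$, so that $\rho_*\le1/\xi$. For $\rho<1/\xi$,
$$C_z'(x+)=\sum_{t=0}^\infty\rho^t(h_z^t)'(x+). \tag{4.1}$$
This expression is continuous in $\rho$, uniformly in $x$. It is positive for small $\rho$, so $\rho_*>0$ by Lemma 3.3(i).

For $\rho\le\rho_*$ we have $\beta\in Z(\rho)$, so $C_\beta=J$ is convex. In particular $D(\rho)=J'(\beta+)\ge0$ on $(0,\rho_*)$. The zeros of $D$ are isolated, so $\beta$ is binding at values arbitrarily close to $\rho_*$. By Lemma 3.4, $D>0$ on $(0,\rho_*)$.

Suppose that $\rho_*<1/\xi$ and $D(\rho_*)>0$. At $\rho_*$, convexity gives $C_\beta'(x+)\ge D(\rho_*)$ for all $x\ge\beta$. Hence $C_\beta$ is strictly increasing on $[\beta,\infty)$ for all slightly larger $\rho$. By Lemma 3.3(i), this contradicts the definition of $\rho_*$. Therefore $\rho_*=\rho_c$. This proves (i) and, by Corollary 3.5, (iii).

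**Step 3. The price map.** In the remaining steps $\rho\in\Theta$, $z=\zeta(\rho)>\beta$ and $h=h_z$. Put
$$F=\{x:H(x)<z\}=\Big(1-\frac{z-\beta}\xi,\ 1+\frac{z-\beta}\beta\Big).$$

We show that $J$ is $C^1$ on $(0,\infty)$. Let $j(x)=J'(x+)-J'(x-)$. This function is bounded, since $J=C_z$ is Lipschitz. By (3.2), $J(x)-x$ is constant on $F$, so $j(1)=0$. For $s>\beta$ we have $\Phi'(s\pm)=\max\{J'(s\pm),0\}$. Hence (3.2) gives $j(x)\le\rho\xi\,j(H(x))$ for $x\ne1$. As $\rho\xi<1$, we conclude that $j=0$.

Put $P=J'$. It is continuous and nondecreasing, $P(x)>0$ exactly when $x>z$, and $Z(\rho)=\{x\ge\beta:P(x)=0\}$. By (3.3), $P$ is an affine function of the shadow price $V'$. Differentiating (3.2), we obtain $P(1)=1$ and
$$P(x)-1=\rho H'(x)P(h(x))\quad\text{for } x\ne1. \tag{4.2}$$
Thus $P=1$ exactly on the closure $\overline F$, and elsewhere $P(x)-1$ has the sign of $x-1$. Consequently
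$$P\circ h=G\circ P. \tag{4.3}$$

Writing $x_t=h^t(z)$, we get $P(x_t)=p_t$. Since $p_1=1/(\rho\xi)>1$,
$$H(z)>1. \tag{4.4}$$
The interval $I=[z,H(z)]$ is $h$-invariant, because $H$ decreases on $[z,1]$ and $H(x)=\beta x$ for $x\ge1$. For the same reason every $h$-orbit enters $I$. By (4.3), $P(I)=[0,p_1]$ is $G$-invariant.

If $\zeta$ were equal to $z$ on a subinterval of $\Theta$, the power series (4.1) with $x=z$ would vanish there, since its sum is $P(z)=0$. Its constant term is $1$, so this is impossible. Hence $\zeta$ is strictly increasing on $\Theta$.

**Step 4. Expansion.** Let $k\ge1$ be the least integer with $\xi\beta^k\le1$. We claim that
$$\beta^{k-1}H(z)<1. \tag{4.5}$$
Assume the contrary. Define $\bar z\in[z,1)$ by $\beta^{k-1}H(\bar z)=1$. For $x\in B=[\beta,\bar z]$ we have $H^i(x)\ge1$ for $1\le i\le k$, and
$$H^{k+1}(x)=\beta+\xi\beta^k(\bar z-x)\in B.$$

Take any $\rho'\in(\rho_c,\rho]$ and apply Step 3 to it. Its floor $z'$ lies in $B$. The $h_{z'}$-orbit of $z'$ returns to $B$ every $k+1$ steps and is at least $1$ in between. Thus the corresponding prices $p_t$ and $p_{t+k+1}$ always lie in the same closed branch of $G$. Both branches are expanding and the prices are bounded, so $p_{k+1}=p_0=0$.

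Hence $p_k=1$, while $p_i=1+\rho'\beta p_{i+1}$ for $1\le i<k$. This gives
$$\rho'\xi\big(1+\rho'\beta+\dots+(\rho'\beta)^{k-1}\big)=1,$$
which cannot hold for every $\rho'\in(\rho_c,\rho]$. The claim follows.

By (4.5), among any $k$ consecutive points of an $h$-orbit in $I$, at least one is smaller than $1$. Put $\theta=(\xi\beta^{k-1})^{1/k}>1$. Then there is $c_0\in(0,1]$ such that
$$\prod_{t<n}|H'(h^t(x))|\ge c_0\theta^n\quad\text{for all } n\ge0, \tag{4.6}$$
whenever $x\in I$ and the orbit of $x$ avoids the point $1$.

**Step 5. The floor.** We show that
$$x_t\ne1,\qquad x_{t+1}=H(x_t)=\beta+\lambda_t(x_t-1)\quad\text{for all } t\ge0. \tag{4.7}$$

Suppose that $\rho$ is nonresonant. Then $P(x_t)=p_t\ne1$, so $x_t\notin\overline F$ and $x_t-1$ has the sign of $p_t-1$. This gives (4.7). The same argument applies to the orbit of any point of $Z(\rho)$. By (4.6), two bounded orbits obeying (4.7) coincide, so $Z(\rho)=\{z\}$.

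Suppose that $\rho$ is resonant with period $m$. Let $W$ be the set of $x>0$ such that $(P(h^t(x))-1)(p_t-1)>0$ for $0\le t\le m-2$. This set is open and contains $Z(\rho)$. On $W$, both $h^{m-1}$ and $H^{m-1}$ agree with one affine map $\psi$ of slope $\Lambda_{m-1}$. By (4.2),
$$P(x)=\rho^{m-1}\Lambda_{m-1}\big(P(\psi(x))-1\big)\quad\text{for } x\in W.$$
Thus $Z(\rho)$ is the intersection of $W$ with the interval $\psi^{-1}(\overline F)\cap[\beta,\infty)$. It is nonempty, open and closed in that interval, so
$$Z(\rho)=\psi^{-1}(\overline F)\cap[\beta,\infty). \tag{4.8}$$
The length of $F$ is $(z-\beta)/(a\xi\beta)$, and (2.4) follows.

By (4.8), $x_{m-1}=\psi(z)$ is the right endpoint of $F$ if $\Lambda_{m-1}>0$, and the left endpoint otherwise. Hence $H(x_{m-1})=z$ and $H'(x_{m-1})=\lambda_{m-1}$. Since $\Lambda_m>0$, the sequence $\lambda_t$ has period $m$, and (4.7) holds again. We also record that
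$$H^m(z)=z,\qquad\Lambda_m>1,\qquad H^t(z)>z\quad(0<t<m). \tag{4.9}$$
The middle relation follows from (4.6), and the last from $p_t>0$.

In both cases (4.7) can be written as
$$\frac{x_t-\beta}{\Lambda_t}-\frac{x_{t+1}-\beta}{\Lambda_{t+1}}=\frac d{\Lambda_t}.$$
Summing and using (4.6), we obtain (2.3) with absolute convergence.

**Step 6. Resonant values.** By (2.3) and strict monotonicity, different $\rho\in\Theta$ have different sequences $\{\lambda_t\}$. So this sequence is eventually periodic for only countably many $\rho$, and these include all resonant values. On an interval without resonant values, no $p_t-1$ could change sign, and the sequence would be the same throughout. Hence resonant values are dense. Theorem 2.1 is proved.

## 5. PROOF OF THEOREM 2.2

If $\xi\beta\le1$, then $k=1$, and (4.4) contradicts (4.5). This proves (i).

Let $\xi\beta>1$. We use the classical period-two renormalization of skew tent maps; see [4, 14]. For $l>1$ and $r>0$ put $Q_{l,r}(u)=\max\{-lu,ru\}-1$. Consider the following property of a triple $(l,r,s)$ with $s>0$.

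(P) The map $Q=Q_{l,r}$ sends $[-1,l-1]$ into itself, and there is a convex Lipschitz function $f$ on this interval such that $f'(-1+)>0$ and $f-sf\circ Q$ is affine.

The substitution $x=1+du$ turns $H$ into $Q_{\xi,\beta}$. By Step 2 of Section 4, $(\xi,\beta,\rho)$ has property (P) for all $\rho<\rho_c$.

Assume (P). Let $\kappa$ be the slope of $f-sf\circ Q$, and let $v=Q^2(-1)=r(l-1)-1$. Then $\kappa=f'(-1+)+slf'((l-1)-)>0$ and $f'((l-1)-)=\kappa+srf'(v-)$. Hence
$$0<f'(-1+)=\kappa(1-sl)-s^2lrf'(v-). \tag{5.1}$$
In particular $sl<1$. At the fixed point $\widehat u=-1/(1+l)$ we have $f'(\widehat u\pm)=\kappa-slf'(\widehat u\mp)$, so $f'(\widehat u)=\kappa/(1+sl)$.

If $l^2r\ge l+r$, then $v\ge\widehat u$, and (5.1) together with convexity yields
$$s^2l(l+r)<1. \tag{5.2}$$

If $l^2r<l+r$ and $lr>1$, then $-1/l<v<\widehat u$. On $[-1,v]$ the map $Q$ is affine, and
$$Q^2(u)=\max\{-r(lu+1),\ l(lu+1)\}-1.$$
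This interval is $Q^2$-invariant, because $Q^2(-1)=v$ and $Q^2(v)=\widehat u+l^2(v-\widehat u)<v$. The function $f-s^2f\circ Q^2$ is affine on it. The substitution $u=-1/l+(1-1/l)u'$ now shows that $(lr,l^2,s^2)$ has property (P).

Set $(l_0,r_0)=(\xi,\beta)$ and $(l_{i+1},r_{i+1})=(l_ir_i,l_i^2)$. Then $l_i>1$, both sequences tend to infinity, and $l_i^2r_i=(\xi^2\beta)^{2^i}$. Let $j$ be the first index with $l_j^2r_j\ge l_j+r_j$. We apply (5.2) with $s=\rho^{2^j}$ and let $\rho\uparrow\rho_c$. This gives
$$(\rho_c\xi)^{2^{j+1}}\beta^{2^j}\Big(\frac1{l_j}+\frac1{r_j}\Big)\le1. \tag{5.3}$$
Under the hypothesis of (ii), $j=0$, and (5.3) reads $\rho_c^2\le a/\xi$. Also $a<1/\xi$. This proves (ii).

For (iii), fix a transcendental $\xi>1$ and first run the recursion with $\beta=1$. No equality $l_i^2r_i=l_i+r_i$ occurs, so $j$ is unchanged for $\beta$ near $1$. Moreover $1/l_j+1/r_j>1$. This is clear if $j=0$, and otherwise the sum equals $(l_{j-1}+r_{j-1})/(l_{j-1}^2r_{j-1})$. Hence (5.3) gives $\rho_c\xi<1$ for all $\beta<1$ close to $1$, with $a=1/(\xi+\beta)$. Theorem 2.2 is proved.

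## 6. PROOF OF THEOREM 2.3

We keep the notation of Section 4. The stocks of optimal programs are the $h$-orbits. The set $K$ consists of the points of $I$ whose orbits avoid $F$. It is compact and invariant, $h=H$ on $K$, and $z\in K$ by (4.7). Every orbit enters $I$ and then either avoids $F$ or is sent to $z$. So every orbit eventually lies in $K$.

Let $\eta=\operatorname{dist}(1,K)>0$. Suppose that $K$ has positive measure, and let $x\in K$ be a density point. Let $W_n$ be the open interval with center $x$ and radius $c_0\eta/|(H^n)'(x)|$. By (4.6) these radii tend to zero.

By (4.6) and induction on $t\le n$, the set $H^t(W_n)$ is an interval with center $H^t(x)$ and radius at most $\eta$, so it does not contain $1$. Thus $H^n$ maps $W_n$ affinely onto an interval of radius $c_0\eta$, and the relative measure of $K$ in these images tends to one. Passing to a subsequence whose centers converge, we find that the closed set $K$ contains an interval. All iterates of $H$ are affine on that interval, with bounded images and unbounded slopes. This contradiction proves (i).

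The set $O=\bigcup_nh^{-n}(F)$ is open in $[0,\infty)$, and every orbit starting in it passes through $z$. Its complement is contained in the null set $\bigcup_nH^{-n}(K)$. This proves (ii).

Finally, $|x^*(t)-1|\ge\eta$. If $x^*(t)$ is asymptotic to a periodic sequence, then $\{\lambda_t\}$ is eventually periodic. Step 6 of Section 4 now gives (iii). Theorem 2.3 is proved.

## 7. PROOF OF THEOREM 2.4

We first prove (i). After a reflection and a rescaling, the restriction of $G$ to $[0,p_1]$ is a map of the kind considered in Theorem 1.2, with $u=1/(\rho\beta)$ and $v=1/(\rho\xi)$. The condition $1/u+1/v\ge1$ is equivalent to $G(p_1)\le p_1$, which was shown in Step 3 of Section 4. Both $u$ and $v$ have negative derivatives in $\rho$.

We apply Theorem 1.2 on compact subintervals of $\Theta$, with the parameter reversed. For almost every $\rho$, the sequence $p_t$ is equidistributed with respect to an absolutely continuous measure $\mu$. Let $\nu$ be any weak limit point of $\nu_T$. It is carried by $K$, and its image under $P$ is $\mu$. Since $P$ is monotone and $\mu$ has no atoms,
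$$\nu([0,s])=\mu([0,P(s)])\quad\text{for } s\in I.$$
Hence $\nu$ is unique and nonatomic. This proves (i).

For the other assertions we make $x^*$ follow different periodic orbits over longer and longer times, in the spirit of Hofbauer and Keller [3]. Call a periodic orbit $A$ of $H$ *accessible* at $\rho\in\Theta$ if $\min A>\zeta(\rho)$ and every nondegenerate interval in $[0,p_1]$ has a $G$-iterate which meets $P(A)$. Let $\nu_A$ be the uniform measure on $A$.

**Lemma 7.1.** *Let $A$ be accessible at every point of an open interval $\Omega\subset\Theta$. Then the nonresonant $\rho$ for which $x^*(t)$ eventually lies in $A$ are dense in $\Omega$. For a residual set of $\rho\in\Omega$, the measure $\nu_A$ is a limit point of $\nu_T$.*

*Proof.* Let $\rho_0\in\Omega$ be resonant with period $m$. Put $z_0=\zeta(\rho_0)$, and let $h,P,G$ correspond to $\rho_0$. By (4.9) there is $\epsilon>0$ such that, for $x\in[z_0,z_0+\epsilon]$,
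$$H^m(x)=z_0+\Lambda_m(x-z_0),\qquad H^t(x)>z_0+\epsilon\quad(0<t<m). \tag{7.1}$$
The image of this interval under $P$ is nondegenerate. By accessibility and (4.3), the interval contains a point $x$ with $P(h^n(x))=P(q)$ for some $n$ and some $q\in A$.

The set $A$ is an $h$-orbit in $I$ which avoids $\overline F$. By (4.3), the orbits of $h^n(x)$ and $q$ both avoid $\overline F$ and follow the same branches of $H$. So (4.6) forces $h^n(x)=q$. The orbit of $x$ never visits the periodic point $z_0\notin A$. It is therefore a finite $H$-orbit whose minimum exceeds $z_0$.

Put $z_j=z_0+\Lambda_m^{-j}(x-z_0)$ for $j\ge1$. By (7.1), for large $j$ the $H$-orbit of $z_j$ stays in $[z_j,\infty)$ and ends in $A$. Let $\rho_j=\inf\{\rho:\zeta(\rho)\ge z_j\}$. Corollary 3.5 gives $z_j\in Z(\rho_j)$, and strict monotonicity gives $\rho_j\to\rho_0$.

Suppose that $\rho_j\in\Omega$ is resonant, with period $m'$. By (4.8), $H^{m'}(Z(\rho_j))\subset[\beta,\zeta(\rho_j)]$. Inductively, $H^{im'}(z_j)\in[z_j,\zeta(\rho_j)]\subset Z(\rho_j)$ for all $i$. This contradicts $\min A>\zeta(\rho_j)$. Hence, for large $j$, the value $\rho_j$ is nonresonant and $z_j=\zeta(\rho_j)$. Since resonant values $\rho_0$ are dense, the first assertion follows.

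Fix a metric for weak convergence. Let $\Omega_N$ be the set of $\rho\in\Omega$ for which some $\nu_T$ with $T\ge N$ is at distance less than $1/N$ from $\nu_A$. As $\zeta$ is continuous at nonresonant values, the interior of $\Omega_N$ contains the dense set just constructed. Thus $\bigcap_N\Omega_N$ is residual. □

**Lemma 7.2.** *Every nonresonant $\rho_0\in\Theta$ has a neighborhood throughout which two fixed, distinct periodic orbits are accessible. The orbit $\{\widehat x\}$ is accessible at every $\rho\in\Theta$ with $\rho<\sqrt{a/\xi}$.*

*Proof.* Put $l=1/(\rho\xi)$ and $r=1/(\rho\beta)$, so that $1<l<r$. For a closed interval $W$,
$$|G(W)|\ge l|W|\ \text{ if }1\notin W,\qquad |G(W)|\ge\frac{lr}{l+r}|W|\ge\frac{|W|}2\ \text{ if }1\in W. \tag{7.2}$$
In the second case $G(W)$ has the form $[0,s]$. Thus every nondegenerate interval in $[0,p_1]$ has an iterate containing some $[0,s]$ with $s>0$.

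Since $\rho_0$ is nonresonant, we can choose $N$ and $\delta>0$ such that, for all $\rho$ near $\rho_0$, we have $l^N>2$ and $1\notin G^t([0,\delta])$ for $0\le t<N$. If $s<\delta$, then by (7.2) a later iterate of $[0,s]$ is $[0,s']$ with $s'\ge l^Ns/2$. Repeating this, we obtain an iterate containing $[0,\delta]$.

Choose resonant $\rho_2>\rho_1>\rho_0$ so close to $\rho_0$ that $P(\zeta(\rho_i))<\delta$ for $i=1,2$, where $P$ is computed at $\rho_0$. For fixed $x$, the number $P(x)$ is continuous in $\rho\in\Theta$, because pointwise convergence of differentiable convex functions to a differentiable limit implies convergence of derivatives. So $0<P(\zeta(\rho_i))<\delta$ for all $\rho$ near $\rho_0$. By (4.9), the $H$-orbits of $\zeta(\rho_1)$ and $\zeta(\rho_2)$ are periodic, distinct, and accessible at these $\rho$.

For the last assertion, note that $\zeta(\rho)<\widehat x$ and $P(\widehat x)\in[0,1]$. Suppose that no iterate of a nondegenerate closed interval $W\subset[0,p_1]$ contains $P(\widehat x)$. Then no two consecutive iterates contain $1$, since the second would contain $[0,1]$. By (7.2), every two steps multiply the length by at least
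$$\frac{l^2r}{l+r}=\frac a{\rho^2\xi}>1.$$
This is impossible in a bounded interval. □

Countably many of the neighborhoods in Lemma 7.2 cover the nonresonant values. By Lemma 7.1, for a residual set of $\rho\in\Theta$ the sequence $\nu_T$ has two different limit points of the form $\nu_A$. This proves (ii).

The first assertion of (iii) follows from the two lemmas with $A=\{\widehat x\}$. For the second, let $\nu$ be a limit point of $\nu_T$, and let $\bar y=\int\min\{x,1\}\,d\nu$ be the corresponding limit of average consumption. Averaging (2.2) gives $\bar y=1-ad\int x\,d\nu$, that is,
$$\bar y=\widehat x\Big(1-ad\int\max\{x-1,0\}\,d\nu\Big).$$
Thus $\bar y\le\widehat x$, with equality exactly when $\nu$ is carried by $[0,1]$. Since $\xi>1$, the only periodic orbit in $[0,1]$ is $\{\widehat x\}$. For a residual set of $\rho\in(\rho_c,\sqrt{a/\xi})$, both $\delta_{\widehat x}$ and some other $\nu_A$ are limit points. Theorem 2.4 is proved.

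## 8. STABILITY RESULTS

We now consider perturbations of the kind introduced in [19], centered at an arbitrary discount factor $\rho$. Let $\gamma>0$, and let functions $w_t:[0,1]\to R$ and weights $\alpha_t>0$ satisfy
$$\sup_{0\le y\le1}|w_t(y)-y|\le\gamma,\qquad|\alpha_{t+1}/\alpha_t-\rho|\le\gamma. \tag{8.1}$$
The functions $w_t$ need not be concave or continuous. Let $U_\tau(x)$ be the supremum of $\sum_{t=\tau}^{T-1}\alpha_tw_t(y(t))$ over programs with $x(\tau)=x$.

A program $(\{x(t)\}_{t=0}^T,\{y(t)\}_{t=0}^{T-1})$ is called *$\gamma$-approximate* if, for some data satisfying (8.1),
$$\sum_{t=\tau}^{T-1}\alpha_tw_t(y(t))\ge U_\tau(x(\tau))-\gamma\alpha_\tau\quad\text{for }\tau=0,\dots,T-1.$$
Exact solutions of the perturbed problems have this property.

**Theorem 8.1.** *Let $M,\epsilon>0$.*

*(i) If $1/\xi<\rho<1$, there are $L$ and $\gamma>0$ such that, for every $T$, every $\gamma$-approximate program with $x(0)\le M$ satisfies $|x(t)-\widehat x|\le\epsilon$ for $L\le t\le T-L$.*

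*(ii) If $\rho\in\Theta$ is nonresonant, there are $L$ and $\gamma>0$ such that, for every $T$, every $\gamma$-approximate program with $x(0)\le M$ satisfies*
$$\operatorname{Card}\{t\le T:\operatorname{dist}(x(t),K)>\epsilon\}\le L+\epsilon T.$$

*(iii) In the setting of (ii), let $M\ge1$ and $\epsilon<\operatorname{dist}(1,K)$. Then for no $\gamma>0$ is this cardinality bounded independently of $T$.*

*Proof.* In (i) and (ii) we may assume that $M\ge1/(ad)$, so that programs stay in $[0,M]$. Let $h=h_{\zeta(\rho)}$, let $\gamma<1-\rho$, and let $T-\tau\ge L_0$. Every finite program extends to an infinite one, and $0\le y(t)\le1$. By (8.1), the sums
$$\sum_{t=\tau}^{T-1}\frac{\alpha_t}{\alpha_\tau}w_t(y(t))\qquad\text{and}\qquad\sum_{t=\tau}^\infty\rho^{t-\tau}y(t)$$
differ, for every program, by at most
$$\Delta=\frac{1+\gamma}{1-\rho-\gamma}-\frac{1-\rho^{L_0}}{1-\rho}.$$
Hence a $\gamma$-approximate program satisfies
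$$y(\tau)+\rho V(x(\tau+1))\ge V(x(\tau))-2\Delta-\gamma.$$

The set $Z(\rho)$ is a single point. By Lemma 3.2 and compactness, $|x(\tau+1)-h(x(\tau))|$ is uniformly small when $\gamma$ is small and $L_0$ is large. Since $h$ is Lipschitz, for any given $N$ we can choose $\gamma$ and $L_0$ so that
$$|x(\tau+n)-h^n(x(\tau))|\le\epsilon/2\quad\text{whenever } n\le N,\ \tau+n\le T-L_0. \tag{8.2}$$

(i) Here $h\ge\widehat x$, and $h(x)=\max\{\beta x,\widehat x\}$ for $x\ge\widehat x$. So $h^N\equiv\widehat x$ on $[0,M]$ for some $N$. Now (8.2) gives the assertion with $L=\max\{N,L_0\}$.

(ii) By Theorem 2.3(i), for each $x\in[0,M]$ there is $n(x)\ge1$ such that at most $\epsilon n(x)$ of the times $t<n(x)$ satisfy $\operatorname{dist}(h^t(x),K)\ge\epsilon/2$. The same number works in a neighborhood of $x$. By compactness we may take $n(x)\le N$ for all $x$.

Starting at $\tau=0$, divide the times up to $T-L_0$ into consecutive blocks, where the block beginning at $\tau$ has length $n(x(\tau))$. At most $N$ of these times are left over. Applying (8.2) to each block proves the assertion with $L=L_0+N$.

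(iii) Fix $\gamma>0$. Since $Z$ has a closed graph, there is a resonant $\rho'$ with $|\rho'-\rho|\le\gamma$ and $\min Z(\rho')>\beta$. Let $m$ be its period. By (4.8), some $z'\in Z(\rho')$ satisfies $h_{z'}^{m-1}(z')=H^{m-1}(z')=1$. As $h_{z'}(1)=z'$, we obtain a periodic program which is optimal for $\rho'$ and passes through $1$.

Take $w_t(y)=y$ and $\alpha_t=(\rho')^t$. Choose $L'$ with $(\rho')^{L'}/(1-\rho')\le\gamma$. Follow the periodic program until time $T-L'$, and finish with an optimal program for the last $L'$ periods. For horizons of at least $L'$, the finite-horizon value lies below the infinite-horizon value and within $\gamma$ of it. Hence the resulting program is $\gamma$-approximate. The number of its visits to $1$ tends to infinity with $T$. □
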